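# Asymptotically Optimal Taper Reuse by Rescaling via a Minimum Form of Beurling's Uncertainty Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shih and Ding estimate band energies with continuous prolate spheroidal wave functions (PSWFs) that are computed once and then rescaled. Rescaling preserves the time–bandwidth product $c$, so a narrower band requires a longer record. We ask whether some stored family of $K$ orthonormal tapers can instead be rescaled to serve every $c$ nearly as well as freshly computed PSWFs. For fixed $K$, the energy of those PSWFs outside the record and the band is $e^{-(2+o(1))c}$. We prove that the best exponent a stored family can maintain for all large $c$ is exactly half as large. The first $K$ Hermite functions attain it, and any family whose span is not a dilate of theirs is worse by an unbounded factor along a sequence $c\to\infty$. The proof rests on a new uncertainty principle on the line: if $f\in L^2(\mathbb R)$ and $\min\{|f(t)|,|\hat f(\omega)|\}^2\le C(1+|t\omega|)^Ne^{-|t\omega|}$ for all $t,\omega$, then $f$ is a polynomial times a Gaussian. A version for $L^p$ tails contains the theorems of Hardy, Beurling and Gao, and the one-dimensional theorem of Bonami, Demange and Jaming.

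**Keywords:** taper reuse; prolate spheroidal wave functions; spectral leakage; Hermite functions; uncertainty principles

## 1. Introduction

A taper for band-energy estimation should be concentrated on the observation interval $[-T/2,T/2]$ and on the band $[-\Omega,\Omega]$. The PSWFs [2] are the standard choice, but they must be computed for each value of $c=\Omega T/2$.

**Taper reuse.** Shih and Ding [1, Section 3.1] avoid repeating this computation. They store continuous PSWFs for one value of $c$ and dilate them to fit each band. A dilation does not change $c$, so they enlarge the observation interval until its product with the bandwidth matches the stored value.

**Addressed research problems.** Suppose that the record cannot be enlarged, but that any tapers may be stored and any dilation may be chosen for each $(\Omega,T)$.

1. Can one stored family have leakage comparable to that of the PSWFs for all large $c$?
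2. If not, how much is lost, and which families lose the least?

**The proposed approach.** The dilation may depend on $c$ in an arbitrary way. Small leakage therefore gives only the following information: for each rectangle $[-a,a]\times[-b,b]$, *at least one* of the two tails of a taper is small in terms of $ab$. We prove a sharp uncertainty principle under this hypothesis. Its main step converts a bound for the minimum of $|f|$ and $|\hat f|$ on the real axis into a bound for their product on a complex ray.

**Position relative to existing work and novelty.** The Landau–Pollak inequality [3] is sharp for a single rectangle, where it permits leakage $e^{-(2+o(1))c}$. Pauwels and de Gosson [6] used this theory to obtain Hardy's theorem with a loss of a factor two in the exponent. Hardy's theorem itself [7] covers rectangles of fixed aspect ratio, and Morgan's theorem [8] concerns power-law aspect ratios. Neyt [13] studies the optimality of such principles for general weights and reviews their extension to regularly varying majorants.

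The closest results are Beurling's theorem [9] and its extensions by Bonami, Demange and Jaming [10], Hedenmalm [11] and Gao [12]; see also the survey [14]. They are dilation invariant, but their decay conditions concern the *product* $|f(t)\hat f(\omega)|$. Bounding that product by a multiple of its smaller factor loses a factor two in the exponent, which is the entire gap in question. To our knowledge, the sharp minimum form is new. We borrow the dilation autocorrelation from [11] and the final Mellin factorization from [12]. Our pairing of level sets is in the spirit of Marcus's radial averaging [15].

**Contributions.**

- In dimension one, we replace the product in Beurling's principle by the squared minimum, with the same constant and the same extremal functions (Theorem 4.1).
- For a fixed number of tapers, we determine the best leakage sustainable for all large $c$ and all families that attain it (Corollary 4.2).
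- We show that the obstruction appears on a sufficiently long finite range of $c$, but can be evaded along a sequence (Corollary 4.3 and Proposition 4.4).

**Organization.** Section 2 collects background, and Section 3 defines the reuse leakage. Section 4 states the results and proves the main theorem from four lemmas. Section 5 discusses an example and the scope. The remaining proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem Setup

We use the unitary transform $\hat f(\omega)=(2\pi)^{-1/2}\int f(t)e^{-i\omega t}\,dt$. Tails and dilations are written
$$R_p(f,a):=\|f\|_{L^p(\{|t|>a\})},\qquad D_\sigma f(t):=\sqrt\sigma\,f(\sigma t).$$
The constant $C$ may change from line to line.

### 2.2. PSWF Ingredients

The PSWFs $\psi_n$ are orthonormal on $\mathbb R$, band-limited to $[-\Omega,\Omega]$, and satisfy $R_2(\psi_n,T/2)^2=1-\lambda_n(c)$. For fixed $n$ and $c\to\infty$,
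$$1-\lambda_n(c)\sim \frac{4\sqrt\pi\,8^n}{n!}\,c^{n+1/2}e^{-2c}.\tag{1}$$
With $T/2=\Omega=\sqrt c$ and suitable signs, $\psi_n$ converges in $L^2(\mathbb R)$ to the $n$th Hermite function. See [4, 5] for both facts. Every unit vector $f$ satisfies [3, 6]
$$R_2(f,a)^2+R_2(\hat f,b)^2\ge1-\sqrt{\lambda_0(ab)}.\tag{2}$$

### 2.3. Complex-Analytic Ingredients

We use four standard facts.

**Harmonic measure [16].** If $H\ge0$ is superharmonic on a domain $G'$ and $G\subset G'$ is a half-plane or a slit plane, then $H(z)$ is at least the integral of $H$ over $\partial G\cap G'$ against the harmonic measure of $G$ at $z\in G$.

**Phragmén–Lindelöf principle [16].** Let $u$ be subharmonic in a sector of opening less than $\pi$, with $u(z)\le C_\varepsilon(1+|z|)^{1+\varepsilon}$ for every $\varepsilon>0$. If $u\le0$ on both edges, then $u\le0$ in the sector.

**Exponential moments [17, Theorem 7.1.1].** If the Fourier transform of a finite positive measure $\mu$ agrees near $0$ with a holomorphic function, then $\int e^{\varepsilon|y|}d\mu(y)<\infty$ for some $\varepsilon>0$.

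**Mellin functional equation** (see [12, Section 2.6]). Put
$$\mathcal Mf(z):=\int_0^\infty f(t)t^{z-1/2}dt,\qquad \Gamma_\nu(z):=2^{z/2}\,\Gamma\Big(\frac z2+\frac\nu2+\frac14\Big).$$
Let $f$ be a Schwartz function with $f(-t)=(-1)^\nu f(t)$, where $\nu\in\{0,1\}$, and let $g=i^\nu\hat f$. Then
$$\frac{\mathcal Mf(z)}{\Gamma_\nu(z)}=\frac{\mathcal Mg(-z)}{\Gamma_\nu(-z)},\qquad|\operatorname{Re}z|<\tfrac12.\tag{3}$$
For $z=x+iy$ with $x\ge0$, Stirling's formula gives
$$|\Gamma_\nu(z)|^2\asymp(1+|z|)^{\nu-1/2}(|z|/e)^xe^{-y\arg z}.\tag{4}$$

## 3. Rescaled Tapers and Their Leakage

**Definition 3.1 (Reuse Leakage).** A *taper family* is an orthonormal system $\Phi=(\phi_0,\dots,\phi_{K-1})$ in $L^2(\mathbb R)$. Its *reuse leakage* is
$$L_\Phi(c):=\inf_{a,b>0,\ ab=c}\ \sum_{n<K}\Big(R_2(\phi_n,a)^2+R_2(\hat\phi_n,b)^2\Big).\tag{5}$$

With $a=\sigma T/2$ and $b=\Omega/\sigma$, the sum in (5) is the energy of the tapers $D_\sigma\phi_n$ outside the record plus their energy outside the band. It is the trace of a nonnegative quadratic form, so it depends only on the span of $\Phi$.

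This sum controls the estimator in the following way. Let $S$ denote its value, let $u_n=e^{i\omega_0t}D_\sigma\phi_n$, and let $P$ be the projection onto the band $[\omega_0-\Omega,\omega_0+\Omega]$. By Cauchy–Schwarz, the coefficients observable from the record and the ideal in-band coefficients satisfy
$$\sum_{n<K}\big|\langle\mathbf 1_{[-T/2,T/2]}x,u_n\rangle-\langle Px,u_n\rangle\big|^2\le2S\|x\|_2^2.$$

There are two benchmarks. PSWFs computed afresh for each $c$ give
$$L_K^{\mathrm{PSWF}}(c):=\sum_{n<K}(1-\lambda_n(c)).$$
With the taper count used in [1], this is the limit of the factor $\gamma_1^2$ in [1, Theorem 4.2] as the sampling step tends to zero. The second benchmark is the family $\mathcal H_K$ of the first $K$ Hermite functions, which spans $\{Q(t)e^{-t^2/2}:\deg Q<K\}$.

## 4. Main Results: A Minimum Principle and Optimal Reuse

### 4.1. Main Theorem and Corollaries

**Theorem 4.1 (Main Theorem: Minimum Form of Beurling's Principle).** *Let $f\in L^2(\mathbb R)$ and $1\le p\le\infty$. There exist $C,N\ge0$ such that*
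$$\min\{R_p(f,a),R_p(\hat f,b)\}\le C(1+a+b)^Ne^{-ab/2}\quad\text{for all }a,b>0\tag{6}$$
*if and only if $f(t)=Q(t)e^{-\sigma t^2/2}$ for a polynomial $Q$ and some $\sigma>0$.*

*Proof.* See Section 4.2.

The pointwise statement in the abstract follows from the case $p=\infty$. The case $p=1$ contains the classical product theorems, because
$$R_1(f,a)R_1(\hat f,b)\le e^{-\theta ab}\iint|f(t)\hat f(\omega)|e^{\theta|t\omega|}\,dt\,d\omega .$$
Gao [12] assumes that the integral is $O((1-\theta)^{-N})$ as $\theta\uparrow1$. Taking $1-\theta=1/(2+ab)$ then gives (6). The hypothesis of [10], which has $\theta=1$ and a weight $(1+|t|+|\omega|)^{-N}$, implies Gao's [12, Section 3].

**Corollary 4.2 (Optimal Reuse).** *Fix $K\ge1$. As $c\to\infty$,*
$$L_{\mathcal H_K}(c)\sim\frac{2^K}{\sqrt\pi\,(K-1)!}\,c^{K-3/2}e^{-c}.$$
*For every family $\Phi$ of $K$ tapers, exactly one of the following holds.*

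1. *The span of $\Phi$ is a dilate of the span of $\mathcal H_K$, and $L_\Phi=L_{\mathcal H_K}$.*
2. $\displaystyle\limsup_{c\to\infty}L_\Phi(c)/L_{\mathcal H_K}(c)=\infty$.

*In particular,*
$$\liminf_{c\to\infty}\frac{\log L_\Phi(c)}{\log L_K^{\mathrm{PSWF}}(c)}\le\frac12,$$
*with equality for $\Phi=\mathcal H_K$.*

*Proof.* See Appendix B.4.

Thus a stored family can sustain, asymptotically, at most half of the PSWF attenuation in decibels.

**Corollary 4.3 (Finite Ranges).** *For $K\ge1$, $c_0>0$ and $0<\varepsilon<1$, there is $c_1<\infty$ such that every family $\Phi$ of $K$ tapers satisfies $L_\Phi(c)>(1-\varepsilon)L_{\mathcal H_K}(c)$ for some $c\in[c_0,c_1]$.*

*Proof.* See Appendix B.5.

The next result shows that no inequality for one rectangle at a time can yield these conclusions.

**Proposition 4.4 (Exceptional Sequences).** *Fix $K\ge1$. For a residual set of families $\Phi$ of $K$ tapers, in the $L^2$ topology, $\liminf_{c\to\infty}c^{-1}\log L_\Phi(c)=-2$.*

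*Proof.* See Appendix B.6.

### 4.2. Proof of Theorem 4.1

Every function $Q(t)e^{-\sigma t^2/2}$ satisfies (6), since $\max\{\sigma a^2,b^2/\sigma\}\ge ab$. For the converse, let $f\ne0$ satisfy (6).

#### 4.2.1. From tails to pointwise bounds

**Lemma 4.5.** *The functions $f$ and $\hat f$ extend to entire functions and are $O(e^{-A|t|})$ on $\mathbb R$ for every $A$. After increasing $N$ to a suitable integer,*
$$\min\{|f(t)|,|\hat f(\omega)|\}\le C(1+|t\omega|)^Ne^{-|t\omega|/2},\qquad t,\omega\in\mathbb R.\tag{7}$$

*Proof.* See Appendix B.1.

In particular, $f$ is a Schwartz function. Split it into the real and imaginary parts of its even and odd parts. Each of the four components is bounded by $\max_\pm|f(\pm t)|$, and its transform by $\max_\pm|\hat f(\pm\omega)|$. Each therefore inherits the conclusions of Lemma 4.5.

Until the last step, we assume that $f\neq0$ is real and has parity $\nu$. Then $g=i^\nu\hat f$ is real. Multiplying by a constant, we also assume
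$$|f(t)|,\ |g(t)|\le e^{-2|t|},\qquad t\in\mathbb R.\tag{8}$$

#### 4.2.2. From the real axis to a narrow sector

By (3), $\Theta:=\mathcal Mf/\Gamma_\nu$ extends to an entire function that is real on $\mathbb R$. For $x=\operatorname{Re}z\ge0$, (8) gives $|\mathcal Mf(z)|,|\mathcal Mg(z)|\le\Gamma(x+\frac12)$. By (4), $\Theta$ has order at most one. So does the even function
$$F(z):=\Theta(z)\Theta(-z),\qquad\text{which equals }\ \frac{\mathcal Mf(z)\,\mathcal Mg(z)}{\Gamma_\nu(z)^2}\ \text{ for }\operatorname{Re}z\ge0.\tag{9}$$
On the imaginary axis,
$$|\mathcal Mf(iy)|^2=|\mathcal Mg(iy)|^2=|F(iy)|\,|\Gamma_\nu(iy)|^2.\tag{10}$$
We will show that $F$ is a polynomial. Define
$$M(\alpha):=\sup_{|\arg z|\le\alpha}\max\{1,|f(z)|,|g(z)|\}.$$

**Lemma 4.6.** *For $0<\alpha<\pi/4$,*
$$M(\alpha)\le C+\int_{\mathbb R}|\mathcal Mf(iy)|e^{\alpha|y|}dy.\tag{11}$$
*Moreover, $M(\alpha_0)<\infty$ for some $\alpha_0\in(0,\pi/4)$.*

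*Proof.* See Appendix B.2.

#### 4.2.3. From a minimum on the axis to a product on a ray

For $0<\alpha<\pi/4$, write $\gamma:=1-4\alpha/\pi\in(0,1)$. The next lemma is the core of the proof. It will be applied to modifications of $-\log|f|$ and $-\log|g|$.

**Lemma 4.7 (From a Maximum to a Sum).** *Let $m\ge0$, and let $h_1,h_2\ge0$ be superharmonic in $\{|\arg z|<\alpha\}$. Suppose that, for all $t,\omega>0$,*
$$h_1(t)\ge m,\qquad h_2(\omega)\ge m,\qquad\max\{h_1(t),h_2(\omega)\}\ge m+\frac{t\omega}2 .$$
*Then, for all $r,\rho>0$,*
$$h_1(re^{i\alpha/2})+h_2(\rho e^{i\alpha/2})\ge\frac m2+\Big(1+\frac{\gamma^2}9\Big)r\rho\sin\alpha .$$

*Proof.* See Appendix A.

The factor $1+\gamma^2/9$ lets us widen the sector in which $f$ and $g$ are bounded. The term $m/2$ keeps the bounds under control as $\alpha\to\pi/4$.

#### 4.2.4. From one sector to a wider one

Put $\delta:=\alpha_0/40$. From here on, constants may depend on $f$, $N$ and $\alpha_0$, but not on $\alpha$.

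**Lemma 4.8.** *Let $\alpha_0\le\alpha<\pi/4$ and $M(\alpha)<\infty$. For $|\arg z-\pi/2|\le\alpha$,*
$$|F(z)|\le CM(\alpha)^{7/4}(1+|z|)^{2N+2}\exp\Big[\Big(\frac{\pi\gamma}2-4\delta\gamma^2\Big)\operatorname{Im}z\Big].\tag{12}$$

*Proof.* See Appendix B.3.

Since $\pi\gamma/2=\pi/2-2\alpha$, equations (4), (10) and (12) give
$$|\mathcal Mf(iy)|\le CM(\alpha)^{7/8}(1+|y|)^{N+2}e^{-(\alpha+2\delta\gamma^2)|y|}.$$
Note that $\alpha+\delta\gamma^2<\pi/4$. By (11),
$$M(\alpha)\le M(\alpha+\delta\gamma^2)\le C\gamma^{-2N-6}M(\alpha)^{7/8}.\tag{13}$$
The iteration $\alpha\mapsto\alpha+\delta\gamma^2$, started at $\alpha_0$, increases to $\pi/4$. Hence $M(\alpha)$ is finite for every $\alpha<\pi/4$. Dividing (13) by $M(\alpha)^{7/8}$ now gives
$$M(\alpha)\le C\gamma^{-16N-48},\qquad\alpha_0\le\alpha<\pi/4.$$

For large $z$ with $|\arg z-\pi/2|\le\alpha_0$, apply (12) with $\gamma=1/|z|$. This shows that $F$ is polynomially bounded in that sector and, being even, in the opposite one. The two remaining sectors have opening $\pi-2\alpha_0<\pi$. There the Phragmén–Lindelöf principle applies to $F(z)(1\pm z)^{-N'}$ for a large integer $N'$. By Liouville's theorem, $F$ is a polynomial.

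#### 4.2.5. Identification of $f$

Since $f\ne0$, we have $F\ne0$, so $\Theta$ has finitely many zeros. Hadamard's theorem gives $\Theta(z)=Q_0(z)e^{\zeta z}$ with a polynomial $Q_0$. The number $\zeta=\lim_{x\to\infty}\Theta'(x)/\Theta(x)$ is real.

For $\sigma=e^{-2\zeta}$, the Mellin transform of $t^\nu e^{-\sigma t^2/2}$ is a nonzero multiple of $e^{\zeta z}\Gamma_\nu(z)$. Multiplication by $z$ corresponds to the operator $-(t\frac d{dt}+\frac12)$. Hence $f$ is a polynomial times $e^{-\sigma t^2/2}$.

Finally, return to the original $f$. Adding its components gives $f=\sum_{j=1}^JQ_je^{-\sigma_jt^2/2}$, with $Q_j\ne0$ and $\sigma_1<\dots<\sigma_J$. For large $t$ and $\omega=\sqrt{\sigma_1\sigma_J}\,t$, both $|f(t)|$ and $|\hat f(\omega)|$ are at least a positive multiple of $e^{-\sigma_1t^2/2}$. Then (7) forces $\sigma_1\ge\sqrt{\sigma_1\sigma_J}$, so $J=1$. Q.E.D.

## 5. Example and Discussion

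### 5.1. An Oscillating Aspect Ratio

Let $U$ and $V$ be the inverses of the increasing functions
$$a(s)=\sqrt{2s}\,e^{\frac14\sin\log s},\qquad b(s)=\sqrt{2s}\,e^{-\frac14\sin\log s}.$$
Suppose that $|f(t)|\le Ce^{-U(|t|)}$ and $|\hat f(\omega)|\le Ce^{-V(|\omega|)}$. Since $a(s)b(s)=2s$, we have $\max\{U(t),V(\omega)\}\ge t\omega/2$, and Theorem 4.1 applies. A nonzero solution would need both $\sigma\ge e^{1/2}$ and $1/\sigma\ge e^{1/2}$. Therefore $f=0$.

These majorants are not regularly varying, and they miss the product condition by an exponential factor. Indeed, take $s'=e^{2\pi k}$, $s=e^{1/2}s'$, $t=a(s)$ and $\omega=b(s')$. For every integer $k$,
$$\frac{U(t)+V(\omega)}{t\omega}=e^{-\frac14\sin\frac12}\cosh\tfrac14<0.92 .$$

### 5.2. Scope

The results concern the leakage (5). They do not give a lower bound for the total error of a band-energy estimator. The number of tapers is fixed, whereas [1] uses $\lfloor2c/\pi\rfloor+1$ tapers. For an infinite stored sequence, Corollary 4.2 applies to each fixed leading block. Corollary 4.3 is proved by compactness and gives no explicit value of $c_1$.

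## 6. Conclusion

Beurling's principle on the line remains true when the product of a function and its transform is replaced by their squared minimum. Consequently, no rule for rescaling a fixed finite taper family can sustain more than half of the PSWF leakage exponent. The dilated Hermite spaces are the only families with the optimal order of leakage. The best exponent attainable on a prescribed range $[c_0,Rc_0]$ remains open.

## Appendix A. Abel Means and the Proof of Lemma 4.7

Put $\beta:=\alpha/\pi=(1-\gamma)/4$ and $H_j(u):=h_j(u^{-\beta})$. These functions are nonnegative and superharmonic on $\mathbb C\setminus(-\infty,0]$. On the positive axis they satisfy $H_j\ge m$ and
$$\max\{H_1(u),H_2(v)\}\ge m+\tfrac12(uv)^{-\beta}.$$
Define the Abel mean and a constant $I$ by
$$\mathcal AH(u):=\int_0^1H(us)\frac{ds}{2\sqrt{1-s}},\qquad I:=\int_0^1s^{-2\beta}\frac{ds}{2\sqrt{1-s}}\in\Big[1,\frac\pi2\Big].$$
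The measure in these integrals is a probability measure. It gives $(0,x)$ the mass $\varphi(x):=1-\sqrt{1-x}$.

**Step 1: $\sqrt u\,\mathcal AH_j(u)$ is nondecreasing.** Write $H=H_j$ and let $0<u<w<v$. The harmonic measure of $\mathbb C\setminus(-\infty,u]$ gives
$$H(w)\ge\int_0^uH(s)\frac{\sqrt{w-u}}{\pi(w-s)\sqrt{u-s}}\,ds .$$
Integrate against $(v-w)^{-1/2}dw$ and use
$$\int_u^v\frac{\sqrt{w-u}}{\pi(w-s)\sqrt{v-w}}\,dw=1-\sqrt{\frac{u-s}{v-s}}.$$
The result is
$$\int_u^v\frac{H(w)\,dw}{\sqrt{v-w}}\ge\int_0^uH(s)\Big(\frac1{\sqrt{u-s}}-\frac1{\sqrt{v-s}}\Big)ds .$$
Adding $\int_0^uH(s)(v-s)^{-1/2}ds$ to both sides yields $\sqrt v\,\mathcal AH(v)\ge\sqrt u\,\mathcal AH(u)$.

**Step 2: a bound for the sum of the means.** We claim that, for all $u,v>0$,
$$\mathcal AH_1(u)+\mathcal AH_2(v)\ge m+(1-\gamma^2)I\,(uv)^{-\beta}.\tag{A.1}$$
Put $\kappa=\frac12(uv)^{-\beta}$ and
$$G_1(s)=\frac{H_1(us)-m}\kappa,\qquad G_2(s)=\frac{H_2(vs)-m}\kappa .$$
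Then $G_j\ge0$ and $\max\{G_1(s),G_2(s')\}\ge(ss')^{-\beta}$. By symmetry, assume that $\mu:=\inf_{(0,1)}G_1\ge\inf_{(0,1)}G_2$. We may take $\mu<\infty$, since otherwise (A.1) is trivial.

For $\ell>\mu$, define the nonincreasing functions
$$s_j(\ell):=\inf\{s\in(0,1):G_j(s)<\ell\}.$$
Both sets are nonempty, and the hypothesis gives $s_1(\ell)s_2(\ell)\ge\ell^{-1/\beta}$. Set
$$w:=\lim_{\ell\downarrow\mu}s_2(\ell)\in(0,1],\qquad\mu_*:=w^{-\beta}.$$
Since $s_1\le1$, we have $\mu_*\le\mu$. Also $G_1\ge\mu$ on $(0,1)$ and $G_2\ge\mu$ on $(0,w)$.

Let $x_1(\ell)=s_1(\ell)$ and $x_2(\ell)=s_2(\ell)/w$ for $\ell>\mu$, and let $x_1=x_2=1$ for $\ell\le\mu$. Then $0<x_j\le1$, and
$$x_1(\ell)x_2(\ell)\ge(\mu_*/\ell)^{1/\beta},\qquad\ell\ge\mu_* .$$
Moreover, $G_1(s)\ge\ell$ for $s<x_1(\ell)$, and $G_2(ws)\ge\ell$ for $s<x_2(\ell)$. Integrating over the levels $\ell$ gives
$$\mathcal AG_1(1)\ge\mu_*+P_1,\qquad\mathcal AG_2(w)\ge\mu_*+P_2,\qquad P_j:=\int_{\mu_*}^\infty\varphi(x_j(\ell))\,d\ell .$$
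The Taylor coefficients of $\varphi$ are nonnegative, so $\varphi(x)\varphi(x')\ge\varphi(\sqrt{xx'})^2$. By Cauchy–Schwarz,
$$\sqrt{P_1P_2}\ge\int_{\mu_*}^\infty\varphi\big((\mu_*/\ell)^{1/(2\beta)}\big)\,d\ell=\mu_*(I-1).$$
The equality follows by integrating $s^{-2\beta}$ over its levels in the definition of $I$.

Step 1 gives $\mathcal AH_2(v)\ge\sqrt w\,\mathcal AH_2(vw)\ge\kappa\sqrt w\,\mathcal AG_2(w)$. Put $q=w^{1/4}$, so that $\mu_*=q^{\gamma-1}$. Using $I\le2$ in the last line, we obtain
$$\begin{aligned}\frac{\mathcal AH_1(u)+\mathcal AH_2(v)-m}{\kappa}&\ge\mu_*(1+q^2)+P_1+q^2P_2\\&\ge\mu_*\big[(1-q)^2+2Iq\big]\\&\ge\frac I2\,q^{\gamma-1}(1+q)^2 .\end{aligned}$$
The arithmetic–geometric mean inequality with weights $(1\pm\gamma)/2$ gives
$$q^{\gamma-1}(1+q)^2\ge\frac4{(1+\gamma)^{1+\gamma}(1-\gamma)^{1-\gamma}}=4\exp\Big(-\sum_{k\ge1}\frac{\gamma^{2k}}{k(2k-1)}\Big)\ge4(1-\gamma^2).$$
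This proves (A.1).

**Step 3: passage to the ray.** For $x>0$, let
$$W(x):=\frac{\sqrt x}\pi\operatorname{Im}\,(x-i)^{-3/2}.$$
This is positive, because $(x-i)^{-3/2}$ has argument in $(0,3\pi/4)$. We have
$$\int_s^\infty(x-i)^{-3/2}(x-s)^{-1/2}dx=\frac2{s-i}.$$
Tonelli's theorem therefore gives, for every measurable $H\ge0$,
$$\int_0^\infty\mathcal AH(ux)W(x)\,dx=\frac1\pi\int_0^\infty\frac{H(us)}{1+s^2}\,ds.\tag{A.2}$$
The choices $H=1$ and $H(s)=s^{-2\beta}$ show that
$$\int_0^\infty W(x)\,dx=\frac12,\qquad I\int_0^\infty x^{-2\beta}W(x)\,dx=\frac1{2\cos\alpha}.$$
For $H=H_j$, the right side of (A.2) is at most $H_j(-iu)$, by the harmonic measure inequality in the lower half-plane. Apply (A.1) at $(ux,vx)$ and integrate against $W$. With $r=u^{-\beta}$ and $\rho=v^{-\beta}$, this gives
$$h_1(re^{i\alpha/2})+h_2(\rho e^{i\alpha/2})\ge\frac m2+\frac{1-\gamma^2}{\sin2\alpha}\,r\rho\sin\alpha .$$
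Finally, the product formula for the cosine gives
$$\sin2\alpha=\cos\frac{\pi\gamma}2\le(1-\gamma^2)\Big(1-\frac{\gamma^2}9\Big)\le\frac{1-\gamma^2}{1+\gamma^2/9}.$$
Q.E.D.

## Appendix B. Proofs of Auxiliary Results

### B.1. Proof of Lemma 4.5

Choose $a>0$ with $R_p(f,a)>0$. For large $b$, the right side of (6) is smaller than $R_p(f,a)$. Hence $R_p(\hat f,b)=O(e^{-ab/3})$ as $b\to\infty$. Hölder's inequality on unit intervals gives $\int|\hat f(\omega)|e^{a|\omega|/4}d\omega<\infty$.

Thus $f$ is real analytic, so $R_p(f,a)>0$ for every $a$, and the preceding estimates hold for every $a$. The same argument applies with $f$ and $\hat f$ exchanged. Both functions are therefore entire. Since $|\omega|^n\le n!\,e^{|\omega|}$, their $n$th derivatives are bounded on $\mathbb R$ by $Cn!$.

Let $J$ be an interval of length $1/2$ and $Q$ a polynomial of degree less than $n$. Expansion in Legendre polynomials gives $\sup_J|Q|^2\le2n^2\int_J|Q|^2$, and hence $\sup_J|Q|\le2n^2\int_J|Q|$.

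For $t\ne0$, let $J$ start at $t$ and extend away from the origin. Let $Q$ be the Taylor polynomial of $f$ at $t$ of degree $n-1$. Then $|f-Q|\le C2^{-n}$ on $J$, so
$$|f(t)|\le Cn^2\big(R_p(f,|t|)+2^{-n}\big),\qquad n\ge1 .$$
The same estimate holds for $\hat f$. Taking $n=\lceil2A|t|\rceil$ proves the asserted decay.

For $|t|,|\omega|\ge1$, take $n=\lceil|t\omega|\rceil$ in both estimates and apply (6). This gives (7). If $|t|\le1$, then $|\hat f(\omega)|\le Ce^{-|\omega|}\le Ce^{-|t\omega|/2}$. The case $|\omega|\le1$ is symmetric. Q.E.D.

### B.2. Proof of Lemma 4.6

If the integral in (11) is finite, the inversion formula
$$f(z)=\frac1{2\pi}\int_{\mathbb R}\mathcal Mf(iy)\,z^{-1/2-iy}dy$$
extends from $z>0$ to $|\arg z|\le\alpha$. It bounds $f$ for $|z|\ge1$, and $f$ is bounded on the unit disc. By (10), the same bound holds for $g$. This proves (11).

For real $s$, Plancherel's theorem and Fourier inversion give
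$$\frac1{2\pi}\int_{\mathbb R}|\mathcal Mf(iy)|^2e^{isy}dy=e^{s/2}\int_0^\infty f(t)f(e^st)\,dt=\frac{e^{s/2}}{\sqrt{2\pi}}\int_0^\infty\!\!\int_{\mathbb R}f(t)\hat f(\omega)e^{ie^st\omega}d\omega\,dt .$$
By (8), $|f(t)\hat f(\omega)|$ is bounded both by $e^{-2|t|-2|\omega|}$ and by the right side of (7). Taking the geometric mean of these bounds gives
$$|f(t)\hat f(\omega)|\le Ce^{-|t|-|\omega|-|t\omega|/5}.$$
The double integral is therefore holomorphic near $s=0$. It follows that $\int|\mathcal Mf(iy)|^2e^{4\alpha_0|y|}dy<\infty$ for some $\alpha_0\in(0,\pi/4)$. Cauchy–Schwarz and (11) give $M(\alpha_0)<\infty$. Q.E.D.

### B.3. Proof of Lemma 4.8

Write $M=M(\alpha)$, $m=\log M$ and $\eta=(1+\gamma^2/9)\sin\alpha\in[\sin\alpha_0,1]$.

**Separate bounds.** In the sector $0<\theta<\alpha$, the function
$$\log|f(re^{i\theta})|-\frac{m\theta}\alpha+\frac{2r\sin(\alpha-\theta)}{\sin\alpha}$$
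is subharmonic and grows at most linearly. It is nonpositive on both edges, and hence throughout. The same holds for $g$. Thus
$$|f(re^{i\theta})|,\ |g(re^{i\theta})|\le M^{1/2}e^{-r},\qquad0\le\theta\le\alpha/2.\tag{B.1}$$

**A bound for the product.** Let $v_1=m-\log|f|$ and $v_2=m-\log|g|$. They are nonnegative and superharmonic in $|\arg z|<\alpha$, and at least $m$ on the positive axis. By (7), $v:=\max\{v_1(t),v_2(\omega)\}$ satisfies
$$v\ge m+\frac{t\omega}2-N\log(1+t\omega)-C .$$
In particular, $1+t\omega\le C(1+v)$. Hence there is $C_1\ge0$, independent of $\alpha$, such that
$$\chi(v)\ge m+\frac{t\omega}2,\qquad\text{where }\ \chi(x):=x+N\log(1+x)+C_1 .$$
The function $\chi$ is increasing and concave, so $h_j=\chi\circ v_j$ is superharmonic. Lemma 4.7 gives
$$\chi(v_1)+\chi(v_2)\ge\Lambda:=\frac m2+\eta r\rho,$$
where $v_1$ and $v_2$ are evaluated at $re^{i\alpha/2}$ and $\rho e^{i\alpha/2}$.

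Either $v_1+v_2\ge\Lambda$, or both terms are at most $\Lambda$. In both cases, $v_1+v_2\ge\Lambda-2N\log(1+\Lambda)-2C_1$. Since $(1+m)^{2N}\le CM^{1/4}$, we obtain
$$|f(re^{i\alpha/2})g(\rho e^{i\alpha/2})|\le CM^{7/4}(1+r\rho)^{2N}e^{-\eta r\rho}.\tag{B.2}$$

**Mellin transforms.** By (B.1), both Mellin integrals may be rotated through the angle $\alpha/2$. For $z=x+iy$ with $x\ge0$,
$$|\mathcal Mf(z)\mathcal Mg(z)|\le e^{-\alpha y}\int_0^\infty\!\!\int_0^\infty|f(re^{i\alpha/2})g(\rho e^{i\alpha/2})|(r\rho)^{x-1/2}dr\,d\rho .$$
By (B.1), the region $\min\{r,\rho\}\le1$ contributes at most $4M\Gamma(x+\frac12)$ to the double integral. By (B.2), the remaining region contributes at most
$$CM^{7/4}\int_1^\infty q^{x+2N-1/2}e^{-\eta q}\log q\,dq\le CM^{7/4}\eta^{-x}\,\Gamma(x+2N+\tfrac32).$$
Consequently,
$$|\mathcal Mf(z)\mathcal Mg(z)|\le CM^{7/4}(1+x)^{2N+1}\Big(\frac x{e\eta}\Big)^xe^{-\alpha y}.$$

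On the ray $\arg z=\pi/2-\alpha$ we have $x=|z|\sin\alpha=y\tan\alpha$. There, (4) and (9) give
$$|F(z)|\le CM^{7/4}(1+|z|)^{2N+2}e^{(\pi/2-2\alpha)y}\Big(1+\frac{\gamma^2}9\Big)^{-y\tan\alpha}.$$
Since $\tan\alpha\,\log(1+\gamma^2/9)\ge\alpha_0\gamma^2/10=4\delta\gamma^2$, this is (12) on one edge of the sector. The identity $F(-\bar z)=\overline{F(z)}$ gives it on the other edge. To conclude, apply the Phragmén–Lindelöf principle to
$$F(z)(z+i)^{-2N-2}\exp\big[i(\pi\gamma/2-4\delta\gamma^2)z\big].$$
Q.E.D.

### B.4. Proof of Corollary 4.2

First suppose that $\phi_n=Q_ne^{-t^2/2}$ for all $n$. Let $d$ be the largest degree, and let $A>0$ be the sum of the squared moduli of the coefficients of $t^d$. The Fourier transform preserves these moduli. Hence both $\sum_nR_2(\phi_n,x)^2$ and $\sum_nR_2(\hat\phi_n,x)^2$ are asymptotic to $Ax^{2d-1}e^{-x^2}$. We claim that
$$L_\Phi(c)\sim2Ac^{d-1/2}e^{-c}.\tag{B.3}$$

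The choice $a=b=\sqrt c$ gives the upper bound. If $\min\{a^2,b^2\}\le c-1$, one of the two sums is already at least $(e+o(1))Ac^{d-1/2}e^{-c}$. Otherwise $a^2,b^2=c+O(1)$ and $a^2+b^2=2c+O(1/c)$, and the arithmetic–geometric mean inequality gives the lower bound. For $\mathcal H_K$ we have $d=K-1$ and $A=2^{K-1}/(\sqrt\pi(K-1)!)$, which is the stated formula.

Now let $\Phi$ be any family for which alternative 2 fails, and let $f$ be a unit vector in its span. If $a'b'=ab$, then $a'\le a$ or $b'\le b$. Since tails are nonincreasing,
$$\min\{R_2(f,a),R_2(\hat f,b)\}^2\le L_\Phi(ab).$$
The left side is also at most $1$, so $f$ satisfies (6).

By Theorem 4.1, every element of the span has the form $Qe^{-\sigma t^2/2}$. The parameter $\sigma$ is common to all of them, because a sum of two nonzero such functions with different parameters is not of this form. After a dilation, $\sigma=1$. Then (B.3) forces $d\le K-1$, so the span is that of $\mathcal H_K$. The last assertion follows from (1). Q.E.D.

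### B.5. Proof of Corollary 4.3

Suppose that, for every large $j$, some family $\Phi^{(j)}$ satisfies $L_{\Phi^{(j)}}\le(1-\varepsilon)L_{\mathcal H_K}$ on $[c_0,j]$. Dilate it so that $R_2(\phi_0^{(j)},1)^2=1/2$.

Fix $c\ge c_0$ so large that $L_{\mathcal H_K}(c)\le1/16$. For $j\ge c$, choose $a_jb_j=c$ such that the sum in (5) is at most $(1-\varepsilon/2)L_{\mathcal H_K}(c)$. Then $a_j\ge1$. The part of $\phi_0^{(j)}$ with spectrum in $[-b_j,b_j]$ is bounded pointwise by $\sqrt{b_j/\pi}$. Therefore
$$2^{-1/2}=\|\phi_0^{(j)}\|_{L^2[-1,1]}\le\sqrt{2b_j/\pi}+\tfrac14,$$
so $b_j\ge1/4$. Thus $a_j,b_j\in[1/4,4c]$.

Since $c$ can be arbitrarily large, the tapers and their transforms have uniformly small tails. They therefore form a relatively compact subset of $L^2$ [18]. A subsequence converges to a taper family $\Phi$. For each large $c$, passing to a limit point of $(a_j,b_j)$ gives $L_\Phi(c)\le(1-\varepsilon/2)L_{\mathcal H_K}(c)$. This contradicts both alternatives of Corollary 4.2. Q.E.D.

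### B.6. Proof of Proposition 4.4

The taper families form a complete metric space. The set
$$\mathcal U_j:=\{\Phi:\ L_\Phi(c)<e^{-(2-1/j)c}\text{ for some }c>j\}$$
is open, because $L_\Phi(c)$ is an infimum of continuous functions of $\Phi$.

Families contained in the span of some $\mathcal H_d$ are dense. In such a family, replace each Hermite function by the corresponding PSWF with $T/2=\Omega=\sqrt c$. The new family converges to the old one as $c\to\infty$, and its leakage at $c$ is at most $\sum_{n<d}(1-\lambda_n(c))$. By (1), it belongs to $\mathcal U_j$ for large $c$. Hence each $\mathcal U_j$ is dense.

On the residual set $\bigcap_j\mathcal U_j$, the lower limit is at most $-2$. It is at least $-2$ by (1) and (2). Q.E.D.
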